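# Instance-Optimal Regret for Multinomial Logistic Bandits with Non-Uniform Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh (2025) bounded the regret of contextual multinomial logistic (MNL) bandits by the reward variances of the assortments that their algorithm happens to offer. They left open whether non-uniform rewards admit a bound in terms of the instance alone. We find the optimal bound of this kind, in the local minimax sense, up to logarithmic factors and an additive burn-in. To every sequence of utilities and rewards we attach a complexity $\mathfrak C$. A single one-pass, polynomial-time algorithm has regret $\widetilde{\mathcal O}(\mathfrak C+e^{2B}d^4)$ on every sequence of $d$-dimensional contexts fixed in advance, where $B$ bounds the norm of the parameter. Conversely, around every sequence whose complexity exceeds a burn-in, every algorithm has regret $\Omega(\mathfrak C)$ on some nearby instance of complexity $\widetilde{\mathcal O}(\mathfrak C)$. The two bounds differ by no factor depending on the number of items or the assortment size. For bounded attractions we give a closed form, in which a contrast between competing assortments replaces the variance. The variance can overstate the regret by a factor exponential in $B$. On the other hand, no algorithm achieves a bound that scales with the variance of the optimal assortment.

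## 1 Introduction

In a contextual MNL bandit, an agent repeatedly chooses at most $K$ of $N$ items and observes which one, if any, a user selects (Agrawal et al., 2019; Chen et al., 2020; Oh and Iyengar, 2021). The utility of an item is linear in its features, and selecting it yields a known reward.

When all rewards are equal, instance-dependent bounds are stated through $\kappa_t^\star$, the variance of the purchase indicator under the optimal assortment (Abeille et al., 2021; Perivier and Goyal, 2022). For general rewards, Lee and Oh (2025) obtained the leading term $\widetilde{\mathcal O}\big(d\sqrt{\sum_t\sigma_t^2(S_t)}\big)$, where $\sigma_t^2(S_t)$ is the reward variance of the *offered* assortment. This quantity depends on the run of the algorithm. In their Appendix E.2, they explain that existing analyses cannot transfer it to the optimal assortment, whose size and rewards may be quite different. This leaves two questions.

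- *Can the regret scale with the variance of the optimal assortment?*
- *Which function of the utilities and rewards does govern the regret, and can an efficient algorithm attain it?*

We answer both. Our contributions are as follows.

- **An instance-dependent bound for arbitrary rewards.** We define a complexity $\mathfrak C$ and give an algorithm that attains it without knowing it (Theorem 4.3). Its time and memory per round depend on the horizon only through $\log T$.
- **A matching lower bound around every sequence.** Theorem 4.4 starts from arbitrary prescribed utilities and rewards and constructs features that force regret $\Omega(\mathfrak C)$.
- **A closed form.** Theorem 4.5 evaluates the complexity through a weighted contrast of choice probabilities. We also derive variance bounds that do not depend on the algorithm, and gap-dependent bounds (Corollary 4.6).
- **A negative answer to the first question.** Every algorithm exceeds the conjectured bound by a factor $\Omega(K^{1/4})$ on some instance with $d=B=1$ (Theorem 4.8).

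**Table 1.** Leading regret terms, omitting powers of $\log T$ and $B$.

| Work | Regret | Rewards | Adapts to |
|---|---|---|---|
| Abeille et al. (2021), $K=1$ | $d\sqrt{\sum_t\kappa_t^\star}$ | Uniform | Optimal item |
| Lee and Oh (2024) | $d\sqrt T\log K$ | General | Worst case only |
| Lee and Oh (2025) | $d\sqrt{\sum_t\sigma_t^2(S_t)}$ | General | Offered assortments |
| Zhang et al. (2026) | $\sqrt{dT\log N}$ | General | Worst case only |
| **This work** | $\mathfrak C$, with a matching local lower bound | General | All utilities and rewards |

## 2 Related Work

**Logistic and MNL bandits.** Abeille et al. (2021) proved a local minimax lower bound for logistic bandits with a specific action set. For finitely many items, Zhang et al. (2026) and Bae and Lee (2026) obtain $\sqrt{dT}$ rates through the layering scheme of Auer (2002). We use that scheme too. We also use a Newton correction from an independent pilot estimate, which Bae and Lee (2026) apply to logistic bandits. Our warm-up is that of Lee and Oh (2025). Lee and Oh (2026) study optimal design for identifying the best assortment.

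**Complexity measures.** Comparing regret with information goes back to Graves and Lai (1997). It underlies the information ratio (Russo and Van Roy, 2016; Kirschner et al., 2020; Neu et al., 2022) and the decision-estimation coefficient (Foster et al., 2021). The closest precursor of our definition is the gap-weighted Gaussian width that Wagenmaker et al. (2021) use for upper bounds with a fixed action set. Here the action set changes in every round and has exponentially many elements, and the complexity is also a lower bound. We know of no earlier characterization that holds around every sequence, even for $K=1$.

**Limits of adaptivity.** Jia et al. (2024) study the limits of variance-dependent regret under function approximation. Theorem 4.8 embeds in an assortment problem a two-armed trade-off similar to that of Lattimore (2015).

## 3 Preliminaries

**Notations.** Let $\mathcal S=\{S\subseteq[N]:|S|\le K\}$ with $1\le K\le N$. We write $S_+=S\cup\{0\}$, where $0$ is the outside option. Vectors in $\mathbb R^N$ have an implicit zeroth coordinate equal to zero, and matrices with $N$ rows have an implicit zeroth row equal to zero. The letters $C,c$ denote positive absolute constants, which $\lesssim$ and $\asymp$ hide. Throughout, $\xi\sim\mathcal N(0,I_d)$.

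### 3.1 Problem Setting

A *market* $m=(u,r)$ consists of utilities $u\in\mathbb R^N$ and rewards $r\in[0,1]^N$. Put $v_i=e^{u_i}$ and
$$W(S)=\sum_{i\in S_+}v_i,\qquad p_i(S)=\frac{v_i\mathbb 1\{i\in S_+\}}{W(S)},\qquad R(S)=\sum_i p_i(S)r_i .$$
Let $S^\star$ maximize $R$ over $\mathcal S$, and write $R^\star=R(S^\star)$ and $\Delta(S)=R^\star-R(S)$. Let $\sigma^2(S)$ be the variance of $r_i$ when $i\sim p(S)$, and let $\kappa^\star=p_0(S^\star)(1-p_0(S^\star))$.

An *instance* consists of a parameter $w^\star\in\mathbb R^d$, feature matrices $X_t\in\mathbb R^{N\times d}$ with rows $x_{ti}$, and rewards $r_t$. Its markets are $m_t=(X_tw^\star,r_t)$, and a subscript $t$ refers to $m_t$. In round $t$ the agent sees $(X_t,r_t)$, offers $S_t\in\mathcal S$, and observes a choice drawn from $p(S_t)$. We encode the choice as $y_t\in\{0,1\}^N$. The regret is $\mathrm{Reg}=\sum_{t=1}^T\Delta_t(S_t)$.

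**Assumption 3.1.** The instance is fixed before the interaction. It satisfies $\|x_{ti}\|_2\le1$ and $\|w^\star\|_2\le B$. The agent knows $B\ge1$ and $T\ge4$.

This covers every context process that does not react to the agent. It is narrower than the adversary of Lee and Oh (2025); reactive contexts lead to different rates already in linear bandits (Jin, 2026). We write
$$L=\lceil\log_2T\rceil,\qquad \nu=e^B+2+e^{-B},\qquad q=\min\{d,\log(3N)\}.$$

## 4 Main Results

### 4.1 The Complexity of a Market Sequence

Fix a market $m$ and a resolution $\varepsilon\in(0,1]$, and put $D(S)=\Delta(S)+\varepsilon$. For a utility error $h\in\mathbb R^N$, define
$$a_S(h)=\sum_{i\in S}p_i(S)(r_i-R^\star)h_i,\qquad G(h)=\max_{S,S'\in\mathcal S}\frac{a_S(h)-a_{S'}(h)}{D(S)+D(S')}.$$
The seminorm $G$ measures how much $h$ distorts comparisons between assortments, relative to their gaps.

For a matrix or vector $Z$ with rows $z_i$, let $\bar z_S=\sum_ip_i(S)z_i$ and define
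$$V_S(Z)=\sum_{i\in S_+}p_i(S)\|z_i-\bar z_S\|_2^2,\qquad J(Z)=\max_{S\in\mathcal S}\frac{V_S(Z)}{D(S)}.$$
Thus $J(Z)$ is the largest Fisher information in the directions $Z$ that can be bought per unit of regret.

**Definition 4.1 (Complexity).** With $\sup\emptyset=0$, let
$$\Gamma(m,\varepsilon)=\max_{0\ne Z\in\mathbb R^{N\times d}}\frac{(\mathbb E\,G(Z\xi))^2}{J(Z)},\qquad \omega(m,\gamma)=\sup\{\varepsilon\in(0,1]:\Gamma(m,\varepsilon)\ge\gamma\}.$$
The complexity of a market sequence is
$$\mathfrak C(m_{1:T})=\inf_{\gamma>0}\{d\gamma+\bar\omega(\gamma)\},\qquad\text{where }\ \bar\omega(\gamma)=\sum_{t=1}^T\omega(m_t,\gamma).$$

Informally, $\Gamma(m,\varepsilon)$ is the regret per dimension needed to rank the assortments of $m$ to resolution $\varepsilon$. An agent that spends $\gamma$ per dimension still loses $\omega(m_t,\gamma)$ in round $t$. The features enter only through $d$ and the utilities.

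### 4.2 An Efficient Algorithm

Our algorithm explores assortments that give much information per unit of regret, even if they are known to be suboptimal. Such assortments can be found without enumeration.

**Lemma 4.2 (Search routine).** A deterministic polynomial-time routine $\mathrm{Search}(m,\varepsilon,Z,\gamma)$ either returns $S\in\mathcal S$ with $D(S)\le96\gamma V_S(Z)$, or correctly reports that $J(Z)\le1/\gamma$.

For the warm-up we use the online mirror descent estimator $(w_0,H_0)$ of Lee and Oh (2025, Theorem 4.2 and Corollary D.1). Its iterates lie in the ball of radius $B$. The matrix $H_0$ starts at $\lambda I$ with $\lambda\ge1$, and each update adds the Hessian of the loss at the new iterate. For any adaptively chosen update rounds, with probability at least $1-\delta$, at all times
$$\|w_0-w^\star\|_{H_0}\lesssim B\sqrt{d\log(T/\delta)}+B^{3/2}\sqrt d+B^2.\tag{1}$$

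> **Algorithm 1.** Let $s=c_0/L$ and $\gamma=\gamma_0:=C_0\nu^2d^3L^7$, for absolute constants $c_0,C_0$.
>
> Each epoch begins with a fresh $(w_0,H_0)$, a counter $M=0$, and $H_\ell=I$, $b_\ell=0$ for $\ell\in[L]$. A round ends once an assortment has been offered and the corresponding update made. In round $t$:
>
> 1. *Warm-up.* If some item has $\|x_{ti}\|^2_{H_0^{-1}}\ge\nu/\gamma$, offer $\{i\}$ and update $(w_0,H_0)$. Otherwise set the pilot estimate $\hat u=X_tw_0$.
> 2. For $\ell=1,\dots,L$, let $\varepsilon=2^{1-\ell}$, $\hat m=(\hat u,r_t)$ and $Z=X_tH_\ell^{-1/2}$. Hats refer to $\hat m$.
>    - *Explore.* If $\mathrm{Search}(\hat m,\varepsilon,Z,\gamma)$ returns $S$, offer it. With $\hat p=(\hat p_i(S))_{i\in[N]}$ and $\hat\Sigma=\mathrm{diag}(\hat p)-\hat p\hat p^\top$, add $X_t^\top\hat\Sigma X_t$ to $H_\ell$ and $X_t^\top(\hat\Sigma\hat u+y_t-\hat p)$ to $b_\ell$.
>    - *Stop.* Draw $40L$ copies of $\xi$. If $\hat G(Z\xi)>s$ for more than half of them, offer an optimal assortment of $\hat m$ and add $\varepsilon$ to $M$.
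>    - *Refine.* Otherwise set $\hat u=X_tH_\ell^{-1}b_\ell$, clipped coordinatewise to $[-B-1,B+1]$.
> 3. If all layers are passed, offer an optimal assortment of $(\hat u,r_t)$.
>
> When $M>\gamma dL^2$, double $\gamma$ and begin a new epoch.

**Theorem 4.3 (Upper bound).** Under Assumption 3.1, with probability at least $1-1/T$, Algorithm 1 satisfies
$$\mathrm{Reg}\lesssim\inf_{\gamma>0}\{dL^4\gamma+\bar\omega(\gamma)\}+\nu^2d^4L^9\le L^4\,\mathfrak C(m_{1:T})+\nu^2d^4L^9 .$$
It stores $\mathcal O(d^2L)$ numbers between rounds and uses $\mathrm{poly}(N,d,B,L)$ arithmetic operations per round.

**Discussion of Theorem 4.3.** Outside $\mathfrak C$, the bound contains neither $N$ nor $K$, even logarithmically. The burn-in has a higher power of $d$ than that of Lee and Oh (2025). In exchange, it replaces $1/\kappa=\mathcal O(K^2e^{3B})$ by $e^{2B}$.

**Proof sketch.** The regret of an exploration round is at most a multiple of $\gamma$ times its information. The elliptical potential argument therefore limits each layer to regret $\mathcal O(\gamma dL)$. When no assortment is worth exploring, $J(Z)$ is small. If the Gaussian test then stops, $Z$ witnesses that $\Gamma(m_t,\varepsilon)$ is large, and the loss can be charged to $\omega$. If it does not stop, the layer's estimate is accurate at resolution $\varepsilon/2$. Appendix B gives the proof.

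### 4.3 A Matching Lower Bound

**Theorem 4.4 (Lower bound around every sequence).** Let $d\ge2$ and $B>1$. Let $m_t=(u_t,r_t)$, $t\in[T]$, be any markets with $\|u_t\|_\infty\le B-1$ and $\mathfrak C:=\mathfrak C(m_{1:T})\ge C\nu d^2L^2$. Let $\mathcal I$ be the set of instances satisfying Assumption 3.1 whose markets $m_t'=(u_t',r_t)$ obey
$$\max_t\|u'_t-u_t\|_\infty\le16d\sqrt{\nu/\mathfrak C},\qquad \mathfrak C(m'_{1:T})\le CL^3\,\mathfrak C .$$
Then every algorithm, even one that knows $m_{1:T}$, has $\sup_{\mathcal I}\mathbb E[\mathrm{Reg}]\ge c\,\mathfrak C$.

**Discussion of Theorem 4.4.** By Theorems 4.3 and 4.4, the minimax regret over $\mathcal I$ lies between $c\,\mathfrak C$ and $C(L^7\mathfrak C+\nu^2d^4L^9)$. Algorithm 1 attains the upper bound on all these classes simultaneously. The second condition on $\mathcal I$ ensures that the lower bound does not come from neighbours that are much harder than $m_{1:T}$. Beyond the burn-in, therefore, no guarantee stated in terms of utilities and rewards can beat $\mathfrak C$ by more than logarithmic factors throughout any such neighbourhood.

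**Proof sketch.** We perturb round $t$ by $Z_tO_t\theta$. Here $Z_t$ is nearly extremal for $\Gamma$, $\theta$ is an unknown sign vector, and $O_t$ is a fresh random rotation. Because of the rotation, the agent's knowledge matters only through the length of the posterior mean of $\theta$. Making that length large costs regret $\Omega(d\gamma)$. Until then, the agent loses the residual in each perturbed round. Appendix C gives the proof.

### 4.4 What Replaces the Variance

Let $\pi_i=\min\{D(S)/p_i(S):S\in\mathcal S,\ i\in S_+\}$, the least regret per observed choice of $i$. Define the *contrast*
$$\Lambda(m,\varepsilon)=\max_{S\in\mathcal S}\frac{1}{D(S)^2}\sum_{i=0}^N\pi_i\,\big(p_i(S)-p_i(S^\star)\big)^2(r_i-R^\star)^2 .$$

**Theorem 4.5 (Closed form).** For every market and every $\varepsilon\in(0,1]$, with $\chi=\max_{0\le i\le N}v_i$,
$$\Lambda+1\lesssim\Gamma+1\lesssim q\chi^2(\Lambda+1).$$

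Under the common assumption that no item is more attractive than the outside option (Agrawal et al., 2019), $\chi=1$. The formula then determines $\Gamma+1$ within a factor $\mathcal O(\log(3N))$. An item chosen with equal probability under two competing assortments contributes nothing to their contrast, however much variance it creates.

**Corollary 4.6.** Under Assumption 3.1, the following bounds hold for arbitrary rewards, with no factor $\chi$.

(a) For every $\beta\in(0,1]$, with $\bar\sigma_t^2=\max\{\sigma_t^2(S):\Delta_t(S)\le\beta\}$,
$$\mathfrak C\lesssim\sqrt{dq\textstyle\sum_t\bar\sigma_t^2}+dq(\nu+1/\beta).$$

(b) $\mathfrak C\lesssim\sqrt{dq\sum_tR_t^\star(1-R_t^\star)}+dq\nu$. For unit rewards, $R_t^\star(1-R_t^\star)=\kappa_t^\star$.

(c) If $\Delta_t(S)\ge\Delta_{\min}>0$ for all $t$ and all $S\ne S_t^\star$, then $\mathfrak C\lesssim dq(\nu+1/\Delta_{\min})$.

**Example 4.7 (The variance can be exponentially loose).** Let $K=2$, $v=(1,\alpha,\alpha)$ and $r=(1,\frac34,\frac34)$ in every round, where $\alpha=e^{1-B}\le\frac18$. The optimal assortments are $\{1,2\}$ and $\{1,3\}$. Assortments without item 1 have gap at least $\frac14$, and those with it have variance $\Theta(1)$. Hence $\sum_t\sigma_t^2(S_t)\asymp T$ for any algorithm with sublinear regret.

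However, $\pi_0,\pi_1\asymp\varepsilon$ and $\pi_2,\pi_3\asymp\varepsilon/\alpha$, so $\Lambda+1\asymp\alpha/\varepsilon+1$. Theorem 4.5 gives $\mathfrak C\asymp e^{-B/2}\sqrt{dT}$ for $T\ge Cd/\alpha$.

One might hope to replace $\bar\sigma_t$ in Corollary 4.6(a) by $\sigma_t(S_t^\star)$. This is impossible.

**Theorem 4.8 (The optimal variance is unattainable).** Let $d=B=1$, $N=K\ge2$ and $T\ge K^2$. For every algorithm, there is an instance with unique optimal assortments on which
$$\mathbb E[\mathrm{Reg}]\ge cK^{1/4}\sqrt{\textstyle\sum_t\big(\sigma_t^2(S_t^\star)+\kappa_t^\star\big)} .$$

Taking $T$ to be a large power of $K$ shows that logarithmic factors and an additive term $\mathrm{poly}(K,\log T)$ do not help.

**Remark 4.9 (Comparison to Lee and Oh, 2024).** For unit rewards, the inequalities $\pi_ip_i(S)\le D(S)$ and $\pi_0\le2$ give $\Lambda\le2(1-R^\star)^2/\varepsilon+2$. When $B=1$, our leading term is therefore $\widetilde{\mathcal O}(d\sqrt T/K)$. This agrees with the lower bound of Chen et al. (2020). For large $K$ it is incompatible with the bound $\Omega(d\sqrt{T/K})$ stated in Theorem 1 of Lee and Oh (2024). The faster rate comes from mixing items. An assortment of $K$ copies of one item carries information $\Theta(1/K)$ about its utility. An even mixture of two items carries information $\Theta(1)$ about their difference.

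## 5 Conclusion

We characterized the local minimax regret of contextual MNL bandits as a function of the utilities and rewards, and attained it with one efficient algorithm. The characterization is worst-case over the features that produce those utilities, so favourable features may allow lower regret. We have not optimized the burn-in or the logarithmic factors. The corresponding question for contexts that react to the agent remains open.

# Appendix

## A Properties of the MNL Model

### A.1 Perturbing a Market

Fix $m=(u,r)$ with $\|u\|_\infty\le B$, and fix $\varepsilon\in(0,1]$. Define the seminorm
$$\rho(h)=\max\{\|h\|_\infty,\sqrt{J(h)}\}.$$
Primed quantities refer to the market $(u+h,r)$ at the same resolution. We use the identity
$$\mathrm{Cov}_S(r,f)=a_S(f)+\Delta(S)\bar f_S .\tag{2}$$
Along the path $u+xh$, the derivative of the mean $\bar f_S$ is $\mathrm{Cov}_S(f,h)$. The derivative of $\mathrm{Cov}_S(f,g)$ is the third joint central moment of $f,g,h$.

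**Lemma A.1.** Suppose $\rho(h)\le\frac14$. For all $S$, $f$, $Z$ and $x$:

1. $\frac12V_S\le V'_S\le2V_S$.
2. $|\mathrm{Cov}'_S(r,f)-\mathrm{Cov}_S(r,f)|\le2\sqrt{V_S(f)V_S(h)}$.
3. $|R'(S)-R(S)-a_S(h)|\le2\rho(h)D(S)$.
4. $\rho(Zx)\le\|x\|_2\sqrt{2\nu J(Z)}$.

*Proof.* Choice probabilities change by a factor at most $e^{1/2}<2$, and $V_S(Z)=\min_a\sum_ip_i(S)\|z_i-a\|_2^2$. This proves part 1, also between any two points of the path.

Since centered rewards are at most one in absolute value, Cauchy–Schwarz bounds the third joint central moment of $r,f,h$ along the path by $2\sqrt{V_S(f)V_S(h)}$. This proves part 2. It also bounds the second-order Taylor remainder of $R(S)$ by $V_S(h)\le\rho(h)^2D(S)$, so (2) gives part 3.

For part 4, use $V_S(Zx)\le\|x\|_2^2V_S(Z)$ and $\|z_i\|_2^2/\nu\le V_{\{i\}}(Z)\le2J(Z)$. ∎

**Lemma A.2.** If $G(h)+2\rho(h)\le\frac14$, then $\frac12D\le D'\le2D$.

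*Proof.* By Lemma A.1(3), the difference $R'(S_2)-R'(S_1)$ is within $\frac14(D(S_1)+D(S_2))$ of $\Delta(S_1)-\Delta(S_2)$. Take $S_2=S^\star$ for a lower bound on $\Delta'(S_1)$, and maximize over $S_2$ for an upper bound. This gives $|\Delta'(S_1)-\Delta(S_1)|\le\frac14(D(S_1)+\varepsilon)\le\frac12D(S_1)$. ∎

**Lemma A.3.** If $\rho(h)\le\frac14$ and $D/\alpha\le D'\le\alpha D$, then
$$J/(2\alpha)\le J'\le2\alpha J,\qquad G'\le\alpha G+3\alpha\rho,\qquad G\le\alpha G'+3\alpha\rho .$$

*Proof.* The first claim follows from Lemma A.1(1). By (2) and Lemma A.1(2),
$$|a'_S(f)-a_S(f)|\le\rho(f)\big(\tfrac32D(S)+D'(S)\big)\le3\alpha\rho(f)\min\{D(S),D'(S)\}.$$
Substituting in the definitions of $G$ and $G'$ gives the other claims. ∎

### A.2 Mixing Two Assortments

In this subsection the market is arbitrary. Fix $Z$. For $S\in\mathcal S$ and any $U\subseteq[N]$, define
$$F(S)=W(S)D(S)=\sum_{i\in S_+}v_i(R^\star+\varepsilon-r_i),\qquad Q(U)=\sum_{\{i,k\}\subseteq U_+}v_iv_k\|z_i-z_k\|_2^2,$$
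$$I(U)=\frac{Q(U)}{W(U)}=\min_a\sum_{i\in U_+}v_i\|z_i-a\|_2^2 .$$
Then $F$ is additive over items, $I$ is monotone under inclusion, and $V_S(Z)/D(S)=I(S)/F(S)$.

Given $S,S'\in\mathcal S$, match as many items of $S\setminus S'$ as possible with distinct items of $S'\setminus S$. Pair each leftover item with a blank. Call these pairs *exchanges*. Applying any subset of the exchanges to $S$ gives a member of $\mathcal S$. A *random hybrid* $\tilde S$ applies them according to pairwise independent fair coins, which need a sample space of size only $\mathcal O(K)$.

**Lemma A.4.** Suppose some $j\in S_+\cap S'_+$ satisfies $v_i\le\chi v_j$ for all $i\in S\triangle S'$. Then
$$\mathbb EF(\tilde S)=\tfrac12\big(F(S)+F(S')\big),\qquad I(S\cup S')\le(4+8\chi)\,\mathbb EI(\tilde S).$$

*Proof.* The identity follows from additivity. Let $Q_0$ be the part of $Q(S\cup S')$ that comes from pairs which are not exchanges. Each such pair lies in $\tilde S_+$ with probability at least $\frac14$, so $\mathbb EQ(\tilde S)\ge Q_0/4$. For an exchange $\{i,k\}$,
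$$v_iv_k\|z_i-z_k\|_2^2\le2\chi\big(v_iv_j\|z_i-z_j\|_2^2+v_kv_j\|z_k-z_j\|_2^2\big).$$
Exchanges are disjoint and avoid $j$, so $Q(S\cup S')\le(1+2\chi)Q_0$. Finally, $W(\tilde S)\le W(S\cup S')$. ∎

## B Proof of Theorem 4.3

We need one probabilistic lemma, proved in Appendix B.2.

**Lemma B.1.** Let $n$ be a seminorm on $\mathbb R^d$ with $d\le T$. Let $\mu=\mathbb En(\xi)$ and $s>0$.

1. $n(x)\le\sqrt{\pi/2}\,\mu\|x\|_2$ for all $x$.
2. If $\mu\le s/4$, then $\mathbb P(n(\xi)>s)\le\frac14$. If $\mu\ge9s$, then $\mathbb P(n(\xi)>s)\ge\frac34$.
3. Let $\zeta_j$ be independent centered vectors with $\|\zeta_j\|_2\le2$ and $\sum_j\mathbb E\zeta_j\zeta_j^\top\preceq2I$. Then $n(\sum_j\zeta_j)\le CL\mu$ with probability at least $1-T^{-5}$.

### B.1 Main Proof of Theorem 4.3

We may assume $B\le L$ and $d\le T$, since otherwise the bound exceeds $T$.

Fix an epoch and condition on the history before it. We analyze the epoch as if it continued to round $T$, so that the actual epoch is an initial segment of this run. Put
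$$\eta=C_1L^2\sqrt{\nu d/\gamma}.$$
The constants are chosen in the following order: $C_2$ in (4) below, then $c_0$ small, then $C_1$ large, then $C_0$ large. In particular, $\eta\le\frac1{16}$.

For $\ell\le L+1$, let $\mathcal E_\ell$ be the event that every pilot entering layer $\ell$ has an error $h=\hat u-X_tw^\star$ with
$$G(h)\le\tfrac18,\qquad\rho(h)\le\eta .$$
Here $G$ and $\rho$ refer to the true market $m_t$ at resolution $2^{1-\ell}$, and layer $L+1$ means step 3 of the algorithm. On $\mathcal E_\ell$, Lemma A.2 gives $\frac12D\le\hat D\le2D$. An optimal assortment of $\hat m$ then has $D\le2\varepsilon$, and so has regret at most $\varepsilon$.

**Step 1: Warm-up.** Each warm-up round adds at least $x_{ti}x_{ti}^\top/\nu$ to $H_0$. It therefore multiplies $\det H_0$ by at least $1+1/\gamma$, and there are $\mathcal O(\gamma dL)$ such rounds.

In the other rounds, (1) with $\delta=T^{-5}$ gives $\|h\|_\infty\le\eta$. At resolution $1$, both $G(h)$ and $\rho(h)$ are at most $\|h\|_\infty$. Hence $\mathbb P(\mathcal E_1)\ge1-T^{-5}$.

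**Step 2: Independence.** Generate the choices recorded by each layer, and its Gaussian draws, from a separate table of independent random variables indexed by the round. Let $\mathcal G_\ell$ be generated by the tables of layers $0,\dots,\ell-1$, where layer $0$ is the warm-up.

The rounds that reach layer $\ell$, their pilots, and the event $\mathcal E_\ell$ are $\mathcal G_\ell$-measurable. The routine Search does not use $b_\ell$. By induction over time, its outputs and the matrices $H_\ell$ are also $\mathcal G_\ell$-measurable. Given $\mathcal G_\ell$, the choices recorded by layer $\ell$ are therefore independent and have their true MNL laws. In Steps 3–5 we condition on $\mathcal G_\ell$ and assume $\mathcal E_\ell$.

**Step 3: Cost of exploration.** In an exploration round,
$$\hat V_{S_t}(Z)=\mathrm{tr}(H_\ell^{-1}X_t^\top\hat\Sigma X_t)\le1 .$$
This trace is thus at most twice the increase in $\log\det H_\ell$. By Lemma 4.2,
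$$\sum_{t\text{ explored in layer }\ell}D_t(S_t)\le192\gamma\cdot2d\log(1+T)\lesssim\gamma dL.\tag{3}$$

**Step 4: Estimation error.** Fix a round and write $H=H_\ell$. Let $j$ range over the earlier rounds recorded in this layer. Let $p_j$ be their true choice probabilities and $h_j$ their pilot errors. Then
$$e:=H^{1/2}(H^{-1}b_\ell-w^\star)=\sum_j\zeta_j+\beta,$$
where
$$\zeta_j=H^{-1/2}X_j^\top(y_j-p_j),\qquad \beta=H^{-1/2}\Big(\sum_jX_j^\top(p_j-\hat p_j+\hat\Sigma_jh_j)-w^\star\Big).$$
By Lemma A.1(1), the $\zeta_j$ satisfy the hypotheses of Lemma B.1(3).

For any $f$, the number $f^\top(p_j-\hat p_j+\hat\Sigma_jh_j)$ is the second-order Taylor remainder of the mean of $f$. It is at most half the largest absolute third joint central moment of $f,h_j,h_j$ along the path. Hence
$$|f^\top(p_j-\hat p_j+\hat\Sigma_jh_j)|\le2\|h_j\|_\infty\sqrt{\hat V_{S_j}(f)V_{S_j}(h_j)}\le2\eta^2\sqrt{\hat V_{S_j}(f)D_j(S_j)} .$$
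For a unit vector $x$, the choices $f_j=X_jH^{-1/2}x$ satisfy $\sum_j\hat V_{S_j}(f_j)\le1$. Cauchy–Schwarz and (3) give
$$\|\beta\|_2\le C\eta^2\sqrt{\gamma dL}+B\le2L,$$
where the last step uses $\gamma\ge\gamma_0$. By Lemma B.1(1) and (3), any $\mathcal G_\ell$-measurable seminorm $n$ satisfies
$$n(e)\le C_2L\,\mathbb En(\xi)\tag{4}$$
with probability at least $1-T^{-5}$. In each round we apply this to $G(Z\,\cdot)$ and $\rho(Z\,\cdot)$.

**Step 5: The test.** Suppose Search reports $\hat J(Z)\le1/\gamma$. Lemmas A.3 and A.1(4) give
$$J(Z)\le4/\gamma,\qquad \mathbb E\rho(Z\xi)\le\sqrt{8\nu d/\gamma}\le s/48.$$
Let $\mu=\mathbb EG(Z\xi)$ and $\hat\mu=\mathbb E\hat G(Z\xi)$. By Lemma A.3, $\hat\mu\le2\mu+s/8$ and $\mu\le2\hat\mu+s/8$.

By Lemma B.1(2) and Hoeffding's inequality, with probability at least $1-T^{-5}$, stopping implies $\hat\mu>s/4$ and refining implies $\hat\mu<9s$.

If the layer stops, then $\mu\ge s/16$. Hence $\Gamma(m_t,\varepsilon)\ge s^2\gamma/1024$, and
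$$\varepsilon\le\omega(m_t,s^2\gamma/1024).\tag{5}$$

If the layer refines, then $\mu\le19s$. The new error before clipping is $Ze$, and (4) gives
$$G(Ze)\le19C_2c_0\le\tfrac1{16},\qquad\rho(Ze)\le C_2L\sqrt{8\nu d/\gamma}\le\eta/2.$$
So clipping has no effect. Halving $\varepsilon$ at most doubles both seminorms, which establishes $\mathcal E_{\ell+1}$.

**Step 6: Summation.** A union bound over layers, rounds and at most $T$ epochs gives total failure probability at most $4LT^{-3}\le1/T$.

Outside this event, an epoch has regret $\mathcal O(\gamma dL^2)$. Indeed, Steps 1 and 3 cover warm-up and exploration. Stopped rounds cost at most $M\le\gamma dL^2+1$ in total, and each round that passes all layers costs at most $1/T$.

Fix any $\gamma'>0$. If an epoch ends by doubling, (5) gives $\gamma dL^2<\bar\omega(s^2\gamma/1024)$. Since $\bar\omega$ is non-increasing, either $\gamma\lesssim L^2\gamma'$ or $\gamma dL^2<\bar\omega(\gamma')$. The budgets grow geometrically, so
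$$\mathrm{Reg}\lesssim\gamma_0dL^2+dL^4\gamma'+\bar\omega(\gamma').$$

**Computation.** We have $\hat G(f)\le s$ exactly when
$$\max_S\{\hat a_S(f)-s\hat D(S)\}\le\min_S\{\hat a_S(f)+s\hat D(S)\}.$$
Up to sign and an additive constant, each side is a static assortment problem with modified rewards. Items with nonpositive modified reward can be dropped, and the remaining problem is solvable in polynomial time (Rusmevichientong et al., 2010). The other operations are Lemma 4.2, the warm-up update and linear algebra. ∎

### B.2 Proofs of Lemmas for Theorem 4.3

**Proof of Lemma 4.2.** For $j\in[N]$, let
$$\mathcal P_j=\Big\{y\in[0,1]^N:\ \textstyle\sum_{i=1}^Ny_i\le K,\ \ y_j=1,\ \ y_i=0\text{ whenever }v_i>v_j\Big\}.$$
Extend $W,F,Q,I$ to $y$ by replacing $v_i$ with $y_iv_i$ for $i\in[N]$ and keeping $v_0=1$. Then $F$ is affine. The function $I$ is concave, being a minimum of affine functions.

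Use the ellipsoid method to maximize $\gamma I-F$ over each $\mathcal P_j$ within $\varepsilon/2$. Every nonempty assortment belongs to some $\mathcal P_j$. So if all the values found are below $-\varepsilon/2$, then $J(Z)\le1/\gamma$, and we report this.

Otherwise, some $y\in\mathcal P_j$ has $\gamma I(y)\ge F(y)-\varepsilon/2$. We round it by systematic sampling (Madow, 1949). Starting at zero, place consecutive half-open intervals of lengths $y_i$, with $j$ first and the rest in decreasing order of $v_i$. Let $S$ contain the items whose intervals meet $\upsilon+\mathbb Z$, where $\upsilon$ is uniform on $[0,1)$.

Then $j\in S\in\mathcal S$ and $\mathbb P(i\in S)=y_i$, and $S$ takes at most $N+1$ values. In particular, $F(y)=\mathbb EF(S)\ge\varepsilon$, so $\gamma I(y)\ge F(y)/2$. For $n\ge1$, the item hit by $\upsilon+n$ has weight at most the average weight on $[n-1,n)$. Hence $W(S)\le W(y)+v_j\le2W(y)$.

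Let $S'$ be an independent copy of $S$. Then $\mathbb EQ(S\cup S')\ge Q(y)$ and $W(S\cup S')\le4W(y)$, so $\mathbb EI(S\cup S')\ge I(y)/4$. By Lemma A.4 with $\chi=1$, their random hybrid satisfies
$$96\gamma\,\mathbb EI(\tilde S)\ge2\gamma I(y)\ge F(y)=\mathbb EF(\tilde S).$$
One of the $\mathcal O(N^2K)$ possible hybrids therefore has $F\le96\gamma I$. We enumerate them and return it. ∎

**Proof of Lemma B.1.** Let $\varsigma=\max_{\|x\|_2\le1}n(x)$. Some linear functional of norm $\varsigma$ is dominated by $n$. Thus $n(\xi)\ge\varsigma|g|$ for a standard normal $g$, which proves part 1.

The first claim of part 2 is Markov's inequality. For the second, if $\varsigma\ge4s$, then $\mathbb P(n(\xi)\le s)\le\mathbb P(|g|\le\frac14)<\frac14$. If $\varsigma<4s$, Gaussian concentration gives $\mathbb P(n(\xi)\le\mu-8s)\le e^{-2}<\frac14$.

For part 3, let $g_j$ be independent standard normals and let $p=5L$. Gaussian symmetrization gives
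$$\Big\|n\Big(\sum_j\zeta_j\Big)\Big\|_{L^p}\le\sqrt{2\pi}\,\Big\|n\Big(\sum_jg_j\zeta_j\Big)\Big\|_{L^p}.$$
Given the $\zeta_j$, the last sum is Gaussian with covariance at most $\lambda I$, where $\lambda=\lambda_{\max}(\sum_j\zeta_j\zeta_j^\top)$. By Jensen's inequality, Gaussian concentration and part 1, the conditional $p$-th moment of its seminorm is at most $\lambda^{p/2}\mathbb En(\xi)^p\le(C\sqrt{\lambda p}\,\mu)^p$.

The matrix Chernoff bound (Tropp, 2012) states that independent matrices $0\preceq Y_j\preceq I_d$ satisfy
$$\mathbb E\exp\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\Big)\le d\exp\Big((e-1)\lambda_{\max}\Big(\sum_j\mathbb EY_j\Big)\Big).$$
Taking $Y_j=\zeta_j\zeta_j^\top/4$ yields $\|\lambda\|_{L^p}\lesssim p+\log d\lesssim L$. Thus $\|n(\sum_j\zeta_j)\|_{L^p}\lesssim L\mu$. Markov's inequality finishes the proof, since $2^{-p}\le T^{-5}$. ∎

## C Proof of Theorem 4.4

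Put
$$k=d-1,\qquad\gamma=\frac{\mathfrak C}{2d},\qquad\eta=16d\sqrt{\nu/\mathfrak C},\qquad1+\delta=2^{1/(2L)}.$$
Then $\frac1{3L}\le\delta\le\frac14$, and the hypothesis on $\mathfrak C$ ensures $\eta\le\delta/8$. Let $U$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Unprimed quantities refer to the prescribed markets.

**Step 1: The perturbations.** By the definition of $\mathfrak C$, we have $\bar\omega(\gamma)\ge\mathfrak C/2$. Whenever $\omega(m_t,\gamma)>0$, choose $\varepsilon_t\ge\omega(m_t,\gamma)/2$ with $\Gamma(m_t,\varepsilon_t)\ge\gamma$. Keep the rounds with $\varepsilon_t\ge1/T$. Their resolutions sum to at least $\mathfrak C/4-1$.

Fix such a round and work at resolution $\varepsilon_t$. Split a maximizer in Definition 4.1 into its first $k$ columns and its last column. One part retains at least half of $\mathbb EG$, and neither has larger $J$. Replacing a standard Gaussian in $\mathbb R^k$ by $U$ can only increase the mean of a seminorm. After padding with zeros and scaling, we obtain $Z\in\mathbb R^{N\times k}$ with
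$$\mathbb EG(ZU)=2,\qquad J(Z)\le16/\gamma.$$
Lemma A.1(4) gives $\rho(2ZU)\le\eta$. Define
$$b_S(h)=a_S(h)-a_{S^\star}(h),\qquad \Phi(h)=\max_S\{b_S(h)-\Delta(S)\},\qquad\phi(x)=\mathbb E\Phi(xZU).$$
Note that $0\le\Phi(h)\le2\|h\|_\infty$. The function $\phi$ is even and convex, and hence non-decreasing on $[0,\infty)$. Moreover,
$$\Phi(h)+\Phi(-h)=\max_{S,S'}\{a_S(h)-a_{S'}(h)-\Delta(S)-\Delta(S')\}\ge2\varepsilon_t(G(h)-1).\tag{6}$$
The inequality is trivial if $G(h)<1$, and otherwise follows by taking the pair that attains $G(h)$.

Thus $1/T\le\varepsilon_t\le\phi(1)\le\phi(2)\le1$. Among the $L$ successive ratios of $\phi$ at the points $2^{j/L}$, $0\le j\le L$, one is at most $2$. So some $x\ge1$ satisfies $(1+\delta)^2x\le2$ and $\phi((1+\delta)^2x)\le2\phi(x)$.

Set $Z_t=(1+\delta)xZ$ and $\psi_t=\phi(x)\in[\varepsilon_t,1]$. Then
$$\mathbb E\Phi\Big(\frac{Z_tU}{1+\delta}\Big)=\psi_t,\quad\ \mathbb E\Phi\big((1+\delta)Z_tU\big)\le2\psi_t,\quad\ J(Z_t)\le\frac{64}\gamma,\quad\ \rho\big((1+\delta)Z_tU\big)\le\eta.\tag{7}$$
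Choose a set $\mathcal T$ of kept rounds with $\mathfrak C/8\le\sum_{t\in\mathcal T}\psi_t\le\mathfrak C/4$. Put $Z_t=0$ outside $\mathcal T$.

**Step 2: A random instance.** Let $\theta$ be uniform on $\{\pm1\}^k$, and let $O_t$ be independent Haar orthogonal matrices. With $z_{ti}$ the rows of $Z_t$, set
$$w^\star=\sqrt B\Big(\sqrt{B-1},\ \frac{\theta}{\sqrt k}\Big),\qquad x_{ti}=\frac1{\sqrt B}\Big(\frac{u_{ti}}{\sqrt{B-1}},\ \sqrt k\,O_t^\top z_{ti}\Big).$$
Since $\sqrt k\|z_{ti}\|_2\le\eta\le1$, Assumption 3.1 holds. The utilities are $u_t+h_t$, where $h_t=Z_tO_t\theta$ and $\|h_t\|_\infty\le\eta$.

We reveal $O_t$ to the agent in round $t$. Let $\mathcal F_t$ contain the agent's random seed and its observations through round $t$. Put $\bar\theta_t=\mathbb E[\theta\mid\mathcal F_{t-1}]$. Let $\tau$ be the first $t\le T$ with $\|\bar\theta_t\|_2>\sqrt k/4$, or $T+1$ if there is none. Define
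$$Y=\mathbb E\sum_{t\in\mathcal T,\ t<\tau}\big(\psi_t+\Delta_t(S_t)\big).$$

**Step 3: The average regret is at least $Y/4$.** For $t\in\mathcal T$, Lemma A.1(3) and $2\eta\le\delta$ give
$$\Delta'_t(S_t)\ge\Phi\Big(\frac{h_t}{1+\delta}\Big)-b_{S_t}(h_t)+(1-2\eta)\Delta_t(S_t)-4\eta\varepsilon_t .$$
The matrix $O_t$ is independent of $(\theta,\mathcal F_{t-1})$, so the first term has conditional mean $\psi_t$. Since $S_t$ is determined by $\mathcal F_{t-1}$ and $O_t$,
$$\mathbb E[b_{S_t}(h_t)\mid\mathcal F_{t-1},O_t]=b_{S_t}(Z_tO_t\bar\theta_t)\le\tfrac12\Delta_t(S_t)+\tfrac12\Phi(2Z_tO_t\bar\theta_t).$$
On the $\mathcal F_{t-1}$-measurable event $\{t<\tau\}$, the vector $2O_t\bar\theta_t$ is distributed as $xU$ for some $x\le\frac12$. By (7) and monotonicity, the last term has conditional mean at most $\psi_t/2$. Hence, on this event,
$$\mathbb E[\Delta'_t(S_t)\mid\mathcal F_{t-1}]\ge\tfrac14\,\mathbb E[\psi_t+\Delta_t(S_t)\mid\mathcal F_{t-1}].$$
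Summing over $t$ proves the claim.

**Step 4: $Y\gtrsim\mathfrak C$.** We use Assouad's method. Let $P_\theta$ be the law of the history through round $\tau-1$. Let $P_{\pm j}$ be its average given $\theta_j=\pm1$, and let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped. Then
$$\mathbb E\bar\theta_{\tau,j}^2=\int\frac{(dP_{+j}-dP_{-j})^2}{2(dP_{+j}+dP_{-j})}\le\int\big(\sqrt{dP_{+j}}-\sqrt{dP_{-j}}\big)^2\le\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_{\theta^{(j)}}).$$
The last step bounds the Hellinger integral by the divergence in each direction, and then uses joint convexity.

The divergence between two MNL laws is a second-order remainder of the log-partition function. By Lemma A.1(1), round $t$ contributes at most $V_{S_t}(2Z_tO_te_j)$, where $e_j$ is the $j$-th basis vector. Using the chain rule, summing over $j$, and applying (7), we obtain
$$\mathbb E\|\bar\theta_\tau\|_2^2\le4\,\mathbb E\sum_{t<\tau}V_{S_t}(Z_t)\le256\,Y/\gamma .$$
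If $\mathbb P(\tau\le T)\ge\frac12$, the left side is at least $k/32$, so $Y\gtrsim k\gamma\gtrsim\mathfrak C$. Otherwise, $Y\ge\frac12\sum_{t\in\mathcal T}\psi_t\ge\mathfrak C/16$.

**Step 5: The instance lies in $\mathcal I$ with high probability.** For $t\in\mathcal T$, let
$$\Psi_t=\Phi((1+\delta)h_t)+\Phi(-(1+\delta)h_t)\in[0,1].$$
The vectors $O_t\theta$ are independent copies of $U$, so the $\Psi_t$ are independent. By (7), $\sum_t\mathbb E\Psi_t\le\mathfrak C$. Chernoff's inequality gives $\sum_t\Psi_t\le2\mathfrak C$ with probability at least $1-e^{-\mathfrak C/3}\ge1-1/T$. Assume this event.

Put $g_t=\Psi_t+\varepsilon_t$, and note that $\frac1{1+\delta}+2\eta\le1-\frac\delta4$. The identity in (6) and Lemma A.1(3) give
$$\big|R'(S_2)-R'(S_1)-\Delta(S_1)+\Delta(S_2)\big|\le(1-\tfrac\delta4)\big(\Delta(S_1)+\Delta(S_2)\big)+g_t.$$
As in Lemma A.2, it follows that $\frac\delta4\Delta-g_t\le\Delta'\le2\Delta+g_t$.

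At every resolution $\varepsilon\in[2g_t,1]$, Lemma A.3 therefore applies with $\alpha=4/\delta\le12L$. Together with Lemma A.1(4), it yields
$$\Gamma(m'_t,\varepsilon)\le4\alpha^3\big(\Gamma(m_t,\varepsilon)+18\nu d\big).$$
Let $\gamma_1=2\mathfrak C/d$, which is at least $18\nu d$. Then
$$\omega(m'_t,8\alpha^3\gamma_1)\le\omega(m_t,\gamma_1)+2g_t .$$
Outside $\mathcal T$ the same inequality holds with $g_t=0$.

Some $\gamma'$ satisfies $d\gamma'+\bar\omega(\gamma')\le2\mathfrak C$. Then $\gamma'\le\gamma_1$, so $\bar\omega(\gamma_1)\le2\mathfrak C$. Summing over rounds gives $\mathfrak C(m'_{1:T})\le(16\alpha^3+7)\mathfrak C$.

Instances outside $\mathcal I$ thus contribute at most $1$ to the average regret. By Steps 3 and 4, some instance in $\mathcal I$ has expected regret at least $c\,\mathfrak C$. ∎

## D Proofs of Theorem 4.5 and Corollary 4.6

We first record that
$$G(h)^2\le A\,J(h)\ \text{ for all }h\quad\Longrightarrow\quad\Gamma\lesssim qA.\tag{8}$$
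Indeed, the pairwise formula for the variance gives
$$J(Z\xi)\le J(Z)\max_{z_i\ne z_k}\frac{\langle z_i-z_k,\xi\rangle^2}{\|z_i-z_k\|_2^2}.$$
The maximum is at most $\|\xi\|_2^2$. It is also a maximum of at most $(N+1)^2$ squared standard normals. Its mean is therefore $\mathcal O(q)$.

### D.1 Main Proof of Theorem 4.5

Let $\alpha_S=(p_i(S)(r_i-R^\star))_{i=0}^N$. Its coordinates sum to $-\Delta(S)$. In this proof, $f$ denotes a vector in $\mathbb R^{N+1}$ whose zeroth coordinate may be nonzero. For $h_i=f_i-f_0$,
$$a_S(h)=\langle\alpha_S,f\rangle+f_0\Delta(S).\tag{9}$$
Also, $\pi_0\le D(\emptyset)\le2$ and $v_i\pi_i=\min\{F(S):S\in\mathcal S,\ i\in S_+\}$.

**Lower bound.** Let $S$ attain $\Lambda$. By duality, some $f$ satisfies
$$\sum_if_i^2/\pi_i=1,\qquad\langle\alpha_S-\alpha_{S^\star},f\rangle=\sqrt\Lambda\,D(S).$$
For every $S'$, we have $V_{S'}(h)\le\sum_ip_i(S')f_i^2\le D(S')$, so $J(h)\le1$. Since $|f_0|\le\sqrt2$, (9) gives $G(h)\ge\frac12(\sqrt\Lambda-\sqrt2)_+$. Taking $Z$ with $h$ as its only nonzero column gives $\Gamma\ge\frac2\pi G(h)^2$, which proves the bound.

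**Upper bound.** By (8), it suffices to show that $J(h)\le1$ implies $G(h)\lesssim\chi\sqrt\Lambda+1$. We use Appendix A.2 with $Z=h$, so that $I\le F$ on $\mathcal S$. Lemma A.4 with $j=0$ gives
$$I(S\cup S')\le6\chi\big(F(S)+F(S')\big).\tag{10}$$

Let $A$ minimize $F$ over $\mathcal S$, and put $F_0=F(A)\le F(\emptyset)\le2$. Call $S\in\mathcal S$ *cheap* if $F(S)\le3F_0$. Call it *basic* if it is cheap or $|S\setminus A|\le1$.

Let $A^\circ$ be a cheap assortment with the largest weight $W$. Put $f_i=h_i-\bar h_{A^\circ}$ for $0\le i\le N$. Then $f_0^2\le I(A^\circ)\le6$.

For $U\supseteq A^\circ$, we have $W(A^\circ)(\bar h_U-\bar h_{A^\circ})^2\le I(U)$, and therefore
$$\sum_{i\in U_+}v_if_i^2\le\Big(1+\frac{W(U)}{W(A^\circ)}\Big)I(U).\tag{11}$$
We apply (10) and (11) in two cases.

- If $S$ is cheap, take $U=S\cup A^\circ$. Then $W(U)\le2W(A^\circ)$ and $I(U)\le36\chi F_0$. Since $v_i\pi_i\ge F_0$, we get $\sum_{i\in S_+}f_i^2/\pi_i\le108\chi$.
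- For a single item $i$, take $U=A^\circ\cup\{i\}$. Apply (10) to $A^\circ$ and an assortment attaining $\pi_i$. By monotonicity, $I(U)\le24\chi v_i\pi_i$. Since $W(U)\le(1+\chi)W(A^\circ)$, we get $f_i^2/\pi_i\le72\chi^2$.

Hence every basic $S$ satisfies $\sum_{i\in S_+}f_i^2/\pi_i\le180\chi^2$. For basic $S$ and $S'$, Cauchy–Schwarz on $S_+\cup S'_+$ and the triangle inequality through $\alpha_{S^\star}$ give
$$|\langle\alpha_S-\alpha_{S'},f\rangle|\le19\chi\sqrt\Lambda\,\big(D(S)+D(S')\big).$$
Let $S'$ be a basic assortment with the least $D$, and put $\lambda=\langle\alpha_{S'},f\rangle$ and $\beta=38\chi\sqrt\Lambda$. The function
$$\Theta(S)=W(S)\big(\langle\alpha_S,f\rangle-\lambda\big)=\sum_{i\in S_+}v_i\big((r_i-R^\star)f_i-\lambda\big)$$
is additive over items, and $|\Theta|\le\beta F$ on basic assortments.

Now let $S\ne A$ be arbitrary, and consider the exchanges that turn $A$ into $S$. By the minimality of $A$, each changes $F$ by a nonnegative amount. Put each exchange with increment at least $F_0$ in its own group. Group the others greedily so that each group has total increment in $[F_0,2F_0)$, except possibly one with a smaller total.

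If there are $n$ groups, then $(n-1)F_0\le F(S)$. Applying group $g$ alone to $A$ gives a basic assortment $A_g$. By additivity,
$$|\Theta(S)|=\Big|\sum_g\Theta(A_g)-(n-1)\Theta(A)\Big|\le\beta\big(F(S)+2(n-1)F_0\big)\le3\beta F(S).$$
By (9), $|a_S(h)-\lambda|\le(3\beta+\sqrt6)D(S)$ for all $S$. Thus $G(h)\le3\beta+\sqrt6$. ∎

### D.2 Proof of Corollary 4.6

Suppose $\Gamma(m_t,\varepsilon)\le A_t/\varepsilon+A$ for all $t$ and $\varepsilon$. Then $\omega(m_t,A+x)\le A_t/x$ for $x>0$. Optimizing over $x$ gives
$$\mathfrak C\le2\sqrt{d\textstyle\sum_tA_t}+dA.\tag{12}$$

By (2), Cauchy–Schwarz and Lemma A.1(4),
$$|a_S(h)|\le\sqrt{J(h)}\Big(\sigma(S)\sqrt{D(S)}+\sqrt{2\nu}\,D(S)\Big).\tag{13}$$
With (8), this gives $\Gamma\lesssim q\big(\max_S\sigma^2(S)/D(S)+\nu\big)$.

For (a), use $\sigma^2(S)/D(S)\le\bar\sigma^2/\varepsilon+1/\beta$. For (b), use
$$\sigma^2(S)\le R(S)(1-R(S))\le R^\star(1-R^\star)+\Delta(S).$$
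For (c), distinct assortments satisfy $D(S)+D(S')\ge\Delta_{\min}$, so (13) gives $G(h)^2\lesssim(1/\Delta_{\min}+\nu)J(h)$, and (8) applies. In each case, (12) completes the proof. ∎

## E Proof of Theorem 4.8

Let $\tau=K^{1/4}/(40\sqrt T)$. In every round, item 1 has feature $1$ and reward $1$. Every other item has feature $0$ and reward $\frac12+\tau$. We compare two parameters.

*Instance 0: $w^\star=0$.* Adding item 1 always increases the revenue. An assortment containing it has $R(S)=\frac12+\tau-2\tau p_1(S)$, with $p_1(S)=1/(|S|+1)$. The unique optimum is therefore $[K]$. Moreover, $\Delta(\{1\})\ge\tau/3$, and every $S$ satisfies
$$p_1(S)\le\frac{\Delta(S)}{2\tau}+\frac1K.\tag{14}$$
Here $\kappa^\star\le1/K$ and $\sigma^2(S^\star)\le\frac1{2(K+1)}+\tau^2\le1/K$.

*Instance 1: $w^\star=w$, where $e^w/(1+e^w)=\frac12+2\tau$.* Then $e^w\le2$ and $w\le9\tau$. The unique optimum is $\{1\}$, and every other assortment has gap at least $\tau/4$.

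Let $\mathrm{Reg}_0$ and $\mathrm{Reg}_1$ denote the expected regrets. If $\mathrm{Reg}_0\ge K^{-1/4}\sqrt T/2000$, instance 0 proves the theorem. Suppose otherwise.

Offering $S$ contributes at most $w^2p_1(S)$ to the divergence from instance 0 to instance 1, with $p_1$ computed in instance 0. By (14),
$$\mathrm{KL}(P_0\|P_1)\le81\tau^2\Big(\frac{\mathrm{Reg}_0}{2\tau}+\frac TK\Big)\le\frac18.$$
Let $E$ be the event that $\{1\}$ is offered in at least half of the rounds. Markov's inequality gives $P_0(E)\le6\,\mathrm{Reg}_0/(\tau T)\le\frac18$. Pinsker's inequality then gives $P_1(E)\le\frac38$. Hence
$$\mathrm{Reg}_1\ge\frac{\tau T}{16}=\frac{K^{1/4}\sqrt T}{640}.$$
Since $\sigma^2(S^\star)+\kappa^\star\le\frac12$, instance 1 proves the theorem. ∎
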